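\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Ber}{\mathrm{Ber}}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

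\title{The Largest Gap Between Testing and Robust Testing of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many additional samples contamination can cost when testing a property of a
$d$-dimensional Gaussian. Testing whether the covariance is the identity takes $\Theta(d)$ clean
samples, and Diakonikolas and Kane showed that it takes $\Theta(d^2)$ samples once a small constant
fraction of them is contaminated. We determine how far this quadratic separation can be improved.

Our main result is that no property of the mean and covariance has a larger separation. If testing a
property at total variation distance $\gamma+\eta$ requires $N$ contaminated samples, then testing it
at distance $\gamma$ requires $\Omega(\sqrt N)$ clean samples. Here $\eta>0$ is any constant, the
contamination rate is a sufficiently small constant, and the adversary may be adaptive. The bound
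loses no logarithmic factor and does not depend on the dimension or on the property. We also show
that a structural promise can make the separation unbounded. In a Gaussian graphical model on a known
forest with unit conditional variances, identity testing can take $O(1)$ clean samples and
$\Omega(d)$ samples in Huber's model.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

This paper concerns the price of robustness in distribution testing. We first recall the testing
problem and the contamination models.

\paragraph{Testing Properties of Gaussians}
A property of Gaussians is a set $\cP$ of Gaussian distributions on $\R^d$. A tester receives samples
from an unknown Gaussian and must decide, with probability at least $2/3$, whether it lies in $\cP$ or
is far from $\cP$. Identity, sphericity, independence of blocks and having a prescribed spectrum are
standard examples. Testing can be much cheaper than learning. At constant distance, $\Theta(d)$
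samples decide whether the covariance is the identity or far from it in Frobenius norm~\cite{CM13},
although the covariance has $\Theta(d^2)$ parameters. Such a tester comes with no guarantee on inputs
that are not exactly Gaussian.

\paragraph{Testing Under Contamination}
In \emph{Huber's model}~\cite{Hub64}, the samples are drawn from $(1-\eps)G+\eps B$, where $G$ is the
Gaussian and $B$ is arbitrary. In the \emph{strong contamination model}, an adversary inspects $N$
samples from $G$ and replaces at most $\eps N$ of them. A robust tester must be correct for every
allowed contamination under either hypothesis.

Diakonikolas, Kane and Stewart~\cite{DKS17} showed that a constant $\eps$ raises the cost of testing
whether the mean is zero from $\Theta(\sqrt d)$ to $\Theta(d)$. The dependence on $\eps$ for that
problem was later studied in~\cite{Nar22,CHLLN23}. Diakonikolas and Kane~\cite{DK21} proved that, for
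every sufficiently small constant $\eps$, distinguishing $\normal(0,I)$ from a Huber-contaminated
$\normal(0,\Sigma)$ with $\|\Sigma-I\|_F>1/2$ requires $\Omega(d^2)$ samples. They emphasized the
resulting quadratic gap between testing and robust testing, which has no counterpart for learning the
covariance.

\paragraph{This Work}
In both examples the gap stops at quadratic for a reason specific to the example: with $n$ the clean
sample complexity, $O(n^2)$ samples happen to suffice to learn the whole distribution robustly. For a
general property, $n$ can be arbitrarily small compared with $d$, and learning gives no bound in terms
of $n$.

\begin{question}\label{q:main}
Can the quadratic gap of~\cite{DK21} be improved by choosing a different property of Gaussians, or by
promising that the Gaussian has additional structure?
\end{question}

We show that changing the property cannot improve the gap (Theorem~\ref{thm:main}), and that adding a
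promise can make it unbounded (Theorem~\ref{thm:forest}).

\subsection{Our Results and Techniques}

Call a family $\cG$ of Gaussians on $\R^d$ \emph{admissible} if it is one of the following.
\begin{enumerate}[label=(\roman*)]
\item All nondegenerate Gaussians that are invariant under a given group $\Gamma$ of orthogonal matrices.
\item All Gaussians $\normal(\mu,I)$ with $\mu\in\R^d$.
\end{enumerate}
Taking $\Gamma=\{I\}$ gives all nondegenerate Gaussians, and $\Gamma=\{\pm I\}$ gives the zero-mean
setting of~\cite{DK21}. Taking $\Gamma=\{\mathrm{diag}(\pm I,\pm I)\}$ gives two-sample covariance
problems. For $\cR\subseteq\cG$, let
$$
\cR^\eta=\{G\in\cG:\ \dtv(G,R)\le\eta \text{ for some } R\in\cR\}.
$$

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\cG$ be admissible and let
$\cP,\cR\subseteq\cG$. Let $0<\eta<1$ and $0<\eps\le1/4$ satisfy $\eps\log(1/\eps)\le c\eta^2$.
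Suppose that distinguishing $\cP$ from $\cR$ under strong or Huber $\eps$-contamination requires $N$
samples. Then any algorithm that distinguishes $\cP$ from $\cR^\eta$ using $n$ clean samples satisfies
$$
N\le C\left(\eps\log(1/\eps)\,n^2+n+1/\eta^2\right).
$$
In particular, $n=\Omega(\sqrt N)$ whenever $N\ge 2C/\eta^2$.
\end{theorem}

To obtain the statement in the abstract, let $\cR$ consist of the members of $\cG$ at distance at
least $\gamma+\eta$ from $\cP$. Every member of $\cR^\eta$ is then at distance at least $\gamma$
from $\cP$.

For small constant $\eta$ and $\eps$, the problem of~\cite{DK21} attains the bound within a constant
factor. Indeed, $\dtv(\normal(0,\Sigma),\normal(0,I))=\Theta(\min(1,\|\Sigma-I\|_F))$~\cite{DMR18}.
So for small $\eta$, all covariances in $\cR^\eta$ are at Frobenius distance $\Omega(1)$ from $I$, and
$n=O(d)$ samples suffice.

In Theorem~\ref{thm:main}, the clean tester must reject all nearby members of an admissible family.
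For arbitrary promises one can contrive an unbounded gap, by appending a coordinate whose variance
faintly signals the answer. Our second result shows that such a signal arises on its own in a simple
exponential family. Fix a disjoint union of $k$ stars with $p$ leaves each, on $d=k(p+1)$ vertices.
Let $\mathcal{M}_{k,p}$ be the set of zero-mean Gaussians whose inverse covariance has unit diagonal
and has all other nonzero entries on the edges of this forest.

\begin{theorem}\label{thm:forest}
Let $0<\eps<1/2$, $k\ge40/\eps^2$ and $p\ge1$. Consider distinguishing $\normal(0,I)$ from the
distributions $\normal(0,\Sigma)\in\mathcal{M}_{k,p}$ with $\|\Sigma-I\|_F\ge\gamma$.
\begin{enumerate}[label=(\alph*)]
\item For every $0<\gamma\le1$, $O(k/\gamma^4)$ clean samples suffice.
\item In Huber's model with rate $\eps$, $\Omega_\eps(d)$ samples are necessary, even for $\gamma=1$.
\end{enumerate}
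\end{theorem}

With $\eps$, $k$ and $\gamma$ constant, this is a separation of $O(1)$ versus $\Omega(d)$.

\paragraph{Proof Overview and Comparison to Prior Work}
By a standard union bound, an $N$-sample clean test with error $e^{-K}$ can be made robust once $K$ is
a large enough multiple of $\eps\log(1/\eps)N$. Repeating an $n$-sample tester only gives
$K=\Theta(N/n)$. We show that $O(n\sqrt K+K/\eta^2)$ samples suffice for error $e^{-K}$, so $K$ can be
linear in $N$ once $N$ is of order $n^2$.

Suppose that no such test exists. By the minimax theorem, some distribution $Q$ on sample sequences
is within relative entropy $O(K)$ of both a mixture of null instances and a mixture of alternative
instances. Moreover, its likelihood ratio depends only on the sufficient statistic. We show that the
given tester must both reject and accept $n$ samples from a suitable such $Q$.

For rejection, we condition on a random number of initial samples. The next $n$ samples become nearly
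independent, and they remain invariant under the maps that preserve the sufficient statistic. By a
dimension-free stability lemma, these two facts force them to be nearly Gaussian. The Gaussian lies in
$\cR^\eta$, so the tester rejects.

On the null side, the same argument only gives a Gaussian \emph{near} $\cP$, which the tester need not
accept. We therefore modify $Q$ by rejection sampling. For general distributions this would not help,
because deleting a few samples cannot restore mass that is missing. Near-Gaussianity and
hypercontractivity show that the missing mass is of second order. Each round of deletion and
symmetrization then divides the relative entropy to the null by four, at a summable cost on the
alternative side.

The closest general result we know is due to Chakraborty et al.~\cite{CFGMS22}. They show that
tolerant testing of a \emph{label-invariant} property of discrete distributions costs at most the
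square of ordinary testing, up to logarithmic factors. Blanc and Valiant~\cite{BV25} use subsampling
to convert robustness against oblivious contamination into robustness against adaptive contamination,
at a cost polynomial in the sample size and the logarithm of the domain size. Both results start from
an algorithm that is sound on arbitrary distributions. Ours starts from one that is only guaranteed on
exact Gaussians, and it assumes no symmetry of the property within $\cG$.

Several ingredients are borrowed. Finite de Finetti theorems for rotation-invariant samples go back
to~\cite{DF87,DEL92}, where the multivariate error bounds grow with $d$. Our
Proposition~\ref{prop:definetti} has a relative entropy in place of the dimension. Conditioning to
obtain near-independence is the method of~\cite{RT12,BH17,BGK23}. Lemma~\ref{lem:stability} is a local
form of the Kac--Bernstein characterization of Gaussians. Closely related dimension-free statements
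are known for pure Gaussian quantum states, both locally~\cite{Gir25} and
globally~\cite{BCWW26,IOPTZ26,YPH26}. We include a short proof of the form we need. Finally, the proof
of Theorem~\ref{thm:forest}(b) uses the covariance-matching mixture and the $\chi^2$ method
of~\cite{DK21}.

\section{Proofs of Main Results}

\subsection{Notation and Basic Facts}

Logarithms are natural, and implied constants are absolute unless a subscript says otherwise. We
identify distributions with their densities and write $P^m$ for the $m$-fold product. For a family
$\cP$, let $\Mix_m(\cP)$ be the set of finite mixtures of the distributions $P^m$ with $P\in\cP$. A
test is a measurable function into $[0,1]$, giving the probability of acceptance.

We write $\KL$ for relative entropy and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for Hellinger distance. We use
the standard inequalities
$$
\dtv(P,Q)\le H(P,Q),\qquad H(P,Q)^2\le\KL(P\|Q),\qquad H(P^n,Q^n)\le\sqrt n\,H(P,Q),
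$$
as well as the chain rule, convexity and data processing for $\KL$.

\begin{fact}[Kraft--Le Cam~\cite{Kra55}]\label{fact:minimax}
For families $\cP,\cR$ of distributions with Lebesgue densities,
$$
\inf_{\chi}\Big(\sup_{P\in\cP}\E_{P^m}[1-\chi]+\sup_{R\in\cR}\E_{R^m}[\chi]\Big)
=\sup_{M_0\in\Mix_m(\cP),\ M_1\in\Mix_m(\cR)}\int\min(M_0,M_1),
$$
where the infimum is over all tests $\chi$.
\end{fact}

\begin{fact}[See~\cite{Jan97}]\label{fact:hermite}
Let $G$ be a nondegenerate Gaussian. Every $\psi\in L^2(G)$ has an orthogonal decomposition
$\psi=\sum_{j\ge0}\psi_j$ by Hermite degree. If $G$ is standard and $Y,Y'\sim G$ are jointly Gaussian
with cross-covariance $\rho I$, then $\E[\psi_j(Y)\mid Y']=\rho^j\psi_j(Y')$. Every polynomial $\ell$
of degree at most two satisfies $\|\ell\|_{L^4(G)}\le3\|\ell\|_{L^2(G)}$.
\end{fact}

The next fact bounds the cost of conditioning on a likely event.

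\begin{fact}\label{fact:condition}
Let $Y$ be a random variable, and let $\cE$ be an event of probability at least $1-\zeta>0$ on which
$Y$ lies in a set $F$. Let $\nu$ be a distribution with $\nu(F)>0$, and let $\Psi$ be a map that sends
$\nu(\cdot\mid F)$ to $M$. Then
$$
\KL\big(\Law(\Psi(Y)\mid\cE)\,\|\,M\big)\le\frac{\KL(\Law(Y)\|\nu)+\log2}{1-\zeta}.
$$
\end{fact}
\begin{proof}
Let $\mu_1,\mu_0$ be the laws of $Y$ given $\cE$ and given its complement. Then
$$
\Pr[\cE]\,\KL(\mu_1\|\nu)+\Pr[\cE^c]\,\KL(\mu_0\|\nu)=\KL(\Law(Y)\|\nu)+I(Y;\mathbf 1_\cE),
$$
and the mutual information is at most $\log 2$. Since $\mu_1(F)=1$, we have
$\KL(\mu_1\|\nu(\cdot\mid F))\le\KL(\mu_1\|\nu)$. Now apply data processing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an admissible family $\cG$. In case (i), let $V$ be the space of $\Gamma$-invariant polynomials of
degree at most two. In case (ii), let $V$ be the space of affine functions. With $\varphi$ the standard
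Gaussian density, $\cG$ is exactly the set of probability densities $\varphi e^v$ with $v\in V$. Let
$T(x)$ be the vector of values of a basis of $V$ at $x$, and let $S_m=\sum_{i=1}^mT(x_i)$.

\begin{definition}
A distribution $Q$ on $(\R^d)^m$ is \emph{reduced} if it has a density and $Q/\varphi^m$ is a function
of $S_m$. Equivalently, $Q/G^m$ is a function of $S_m$ for every $G\in\cG$.
\end{definition}

Every member of $\Mix_m(\cG)$ is reduced. A reduced distribution is exchangeable, and it stays reduced
when we integrate out some samples or condition on their values. Any $Q$ with a density can be made
reduced by replacing $Q/\varphi^m$ with its conditional expectation given $S_m$ under $\varphi^m$. By
Jensen's inequality, this does not increase $\KL(Q\|M)$ for any $M\in\Mix_m(\cG)$.

We first show that if three samples with a reduced law are nearly independent, then their common
marginal behaves like a member of $\cG$.

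\begin{lemma}\label{lem:stability}
Let $Q$ be a reduced distribution on $(\R^d)^3$ with one-sample marginal $q$, and let $G\in\cG$. Set
$\Delta=H(Q,q^3)$ and $h=H(q,G)$.
\begin{enumerate}[label=(\alph*)]
\item If $h\le1/22$, then some $G^*\in\cG$ satisfies $H(q,G^*)\le\min(h,4\Delta)$.
\item For every $0<\tau<1$, we have $\int((1-\tau)G-q)_+=O\big((h^4+\Delta^2)/\tau^4\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Norms are taken in $L^2(G)$ or $L^2(G^3)$. Let $\psi=\sqrt{q/G}$, so that $\|\psi-1\|=h\le\sqrt2$.
Let $\psi^\perp$ be the component of $\psi$ orthogonal to $V$. Both parts will follow from
\begin{equation}\label{eq:perp}
\|\psi^\perp\|\le2\Delta+10h^2 .
\end{equation}

Put $F=\sum_{i=1}^3(\psi(x_i)-1)$. Expanding the product shows that $\psi(x_1)\psi(x_2)\psi(x_3)$ is
within $3h^2+h^3\le5h^2$ of $1+F$. The same product is at distance $\Delta$ from $\sqrt{Q/G^3}$, which
is a function of $S_3$. Hence the distance $D$ from $F$ to the subspace of functions of $S_3$
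satisfies $D\le\Delta+5h^2$. It remains to show that $\|\psi^\perp\|\le2D$. For $j\ge1$, the
degree-$j$ part of $F$ is $F_j=\sum_i\psi_j(x_i)$, and $\|F_j\|^2=3\|\psi_j\|^2$.

In case (i), $\psi$ is a function of $T$ and so is $\Gamma$-invariant. The group $\Gamma$ preserves
$G$ and the space of polynomials of degree at most two, so it commutes with the projection onto that
space. Thus $\psi_0+\psi_1+\psi_2\in V$ and $\psi^\perp=\sum_{j\ge3}\psi_j$. Consider the reflection
$$
(Ux)_i=\tfrac23(x_1+x_2+x_3)-x_i,\qquad i=1,2,3.
$$
It preserves $\sum_ix_i$ and $\sum_ix_ix_i^T$, and hence also $S_3$ and $G^3$. Therefore
$\|F-F\circ U\|\le2D$. Since $U$ commutes with applying one affine map to all three samples, we may
compute this norm with $G$ standard. The correlation between $(Ux)_i$ and $x_{i'}$ is $-1/3$ if $i=i'$
and $2/3$ otherwise. By Fact~\ref{fact:hermite},
$$
\|F-F\circ U\|^2=\sum_{j\ge1}6(1-\lambda_j)\|\psi_j\|^2,\qquad\lambda_j=(-1/3)^j+2(2/3)^j .
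$$
For $j\ge3$ we have $\lambda_j\le5/9$. So $\frac83\|\psi^\perp\|^2\le4D^2$.

In case (ii), $\psi^\perp=\sum_{j\ge2}\psi_j$, and after a translation $G$ is standard. The functions
of $S_3$ are the functions of $z=(x_1+x_2+x_3)/\sqrt3$, and $\E[F_j\mid z]=3^{1-j/2}\psi_j(z)$. Thus
$D^2=\sum_{j\ge1}(3-3^{2-j})\|\psi_j\|^2\ge2\|\psi^\perp\|^2$. This proves \eqref{eq:perp} in both
cases.

For (a), let $G^*$ minimize $H(q,\cdot)$ over $\cG$. A minimizer exists because only Gaussians within
Hellinger distance $1/11$ of $G$ need be considered, and their parameters form a compact set. Let
$h_*=H(q,G^*)\le h$ and $\psi^*=\sqrt{q/G^*}$. If $v\in V$ has mean zero under $G^*$, then the density
$G_s\propto G^*e^{sv}$ lies in $\cG$ for small $|s|$. The derivative of $\int\sqrt{qG_s}$ at $s=0$ is
$\frac12\E_{G^*}[\psi^*v]$, and it must vanish. So the projection of $\psi^*$ onto $V$ in $L^2(G^*)$
is the constant $\E_{G^*}\psi^*=1-h_*^2/2$. Applying \eqref{eq:perp} at $G^*$ gives
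$$
h_*\le h_*^2/2+2\Delta+10h_*^2\le2\Delta+h_*/2,
$$
and hence $h_*\le4\Delta$.

For (b), the integral equals $\E_G(1-\tau-\psi^2)_+$, which is at most $\Pr_G[\psi\le1-\tau/2]$. Write
$\psi-1=\ell+\psi^\perp$, where $\ell\in V$ and $\|\ell\|\le h$. By Fact~\ref{fact:hermite} and
Markov's inequality, this probability is at most
$$
\Pr_G[|\ell|\ge\tau/4]+\Pr_G[|\psi^\perp|\ge\tau/4]\le(12h/\tau)^4+16\|\psi^\perp\|^2/\tau^2 .
$$
Part (b) now follows from \eqref{eq:perp}.
\end{proof}

Next we obtain near-independence by revealing the samples one at a time. Let $Q$ be reduced, and
suppose that $\KL(Q\|M)\le a$ for some $M=\sum_j\pi_jG_j^m\in\Mix_m(\cG)$. Draw
$X=(X_1,\dots,X_m)\sim Q$, and then set $\bG=G_j$ with probability $\pi_jG_j^m(X)/M(X)$. This
probability is a function of $S_m$, so the law of $X$ given $\bG$ is reduced. The joint law of
$(\bG,X)$ has likelihood ratio $Q/M$ with respect to $\pi_jG_j^m(x)$. By the chain rule,
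\begin{equation}\label{eq:lift}
\E\,\KL\big(\Law(X\mid\bG)\,\|\,\bG^m\big)\le a .
\end{equation}
We call $(\bG,X)$ the \emph{lift} of $Q$ to $M$. Let $\cF_t$ be the $\sigma$-field generated by
$\bG,X_1,\dots,X_t$. Let $Q_{t,r}$ be the law of $(X_{t+1},\dots,X_{t+r})$ given $\cF_t$, which is
almost surely reduced. Define
$$
q_t=Q_{t,1},\qquad h_t=H(q_t,\bG),\qquad\Delta_t=H(Q_{t,3},q_t^3),\qquad\delta_t=\E\,\KL(q_t\|\bG).
$$

\begin{lemma}\label{lem:reveal}
In this setting, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The sequence $\delta_0,\dots,\delta_{m-1}$ is nondecreasing and has sum at most $a$. In
particular, $\E h_t^2\le\delta_t\le a/(m-t)$.
\item If $L+r<m$, then $\sum_{t<L}\E\,H(Q_{t,r},q_t^r)^2\le r^2a/(m-L-r)$.
\item If $L<m$ and $\theta>0$, then $\Pr[\max_{t<L}h_t^2>\theta]\le a/(\theta(m-L))$.
\end{enumerate}
\end{lemma}
\begin{proof}
The chain rule gives $\E\,\KL(Q_{t,r}\|\bG^r)=\delta_t+\dots+\delta_{t+r-1}$. Taking $t=0$ and $r=m$
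and using \eqref{eq:lift} bounds the sum in (a). By exchangeability, all $r$ marginals of $Q_{t,r}$
equal $q_t$. Therefore $\KL(Q_{t,r}\|\bG^r)=\KL(Q_{t,r}\|q_t^r)+r\KL(q_t\|\bG)$, and so
$$
\E\,\KL(Q_{t,r}\|q_t^r)=\sum_{i=0}^{r-1}(\delta_{t+i}-\delta_t).
$$
The case $r=2$ gives monotonicity, which finishes (a). When we sum this identity over $t<L$, the
$i$-th term telescopes to at most $i\,\delta_{L+r}\le ia/(m-L-r)$. This gives (b). Finally,
exchangeability gives $\E[q_{t+1}\mid\cF_t]=q_t$, and $H(\cdot,\bG)^2$ is convex. So $h_t^2$ is a
submartingale, and (c) follows from Doob's maximal inequality and (a).
\end{proof}

Together, the two lemmas give a de Finetti theorem whose error does not involve $d$. It handles the
alternative side of our argument.

\begin{proposition}\label{prop:definetti}
Let $Q$ be reduced, with $\KL(Q\|M_1)\le b$ for some $M_1\in\Mix_m(\cR)$. Let $3\le n\le m/4$ and
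$0<\eta\le1/11$, and let $Q_n$ be the law of the first $n$ samples. Then every test $\chi$ satisfies
$$
\E_{Q_n}[\chi]\le\sup_{G\in\cR^\eta}\E_{G^n}[\chi]+O\left(\frac{n\sqrt b}{m}+\frac{b}{\eta^2m}\right).
$$
\end{proposition}
\begin{proof}
Lift $Q$ to $M_1$. Let $L=\lfloor m/2\rfloor$, and choose $t$ uniformly from $\{0,\dots,L-1\}$,
independently of the lift. By exchangeability, $Q_n=\E\,Q_{t,n}$. Lemma~\ref{lem:reveal} gives
$$
\E h_t^2\le2b/m,\qquad\E\Delta_t^2=O(b/m^2),\qquad\E\,H(Q_{t,n},q_t^n)^2=O(n^2b/m^2).
$$
Except with probability $8b/(\eta^2m)$, we have $h_t\le\eta/2$. In that case,
Lemma~\ref{lem:stability}(a) provides $G^*\in\cG$ with $H(q_t,G^*)\le\min(h_t,4\Delta_t)$. Then
$\dtv(G^*,\bG)\le2h_t\le\eta$, so $G^*\in\cR^\eta$. Moreover,
$$
\dtv(Q_{t,n},(G^*)^n)\le H(Q_{t,n},q_t^n)+4\sqrt n\,\Delta_t .
$$
Thus $\E_{Q_{t,n}}[\chi]$ exceeds the supremum in the statement by at most the right-hand side. By
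Cauchy--Schwarz, the right-hand side has expectation $O(n\sqrt b/m)$.
\end{proof}

On the null side we have no neighborhood to work with, so we will move $Q$ towards $\cP$.

\begin{definition}
A triple $(m,a,b)$ is \emph{feasible} if there are a distribution $Q$ on $(\R^d)^m$ and mixtures
$M_0\in\Mix_m(\cP)$ and $M_1\in\Mix_m(\cR)$ such that $\KL(Q\|M_0)\le a$ and $\KL(Q\|M_1)\le b$.
\end{definition}

As noted above, $Q$ can always be taken to be reduced. The following lemma is the main step of the
proof.

\begin{lemma}\label{lem:thin}
There is an absolute constant $C_1$ with the following property. Suppose that $(m,a,b)$ is feasible,
$a\ge12$, $0<\tau\le1/8$, and $\zeta:=C_1a/(\tau^6m)\le1/2$. Then
$$
\left(\lceil(1-4\tau)m\rceil,\ \frac a4,\ \frac{b+9a/\tau}{1-\zeta}\right)
$$
is feasible.
\end{lemma}
\begin{proof}
Let $Q,M_0,M_1$ witness feasibility, with $Q$ reduced, and let $(\bG,X)$ be the lift of $Q$ to $M_0$.
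Set $L=\lfloor(1-\tau)m\rfloor$ and $m'=\lceil(1-4\tau)m\rceil$. Since $\tau^6m\ge24C_1$, for large
$C_1$ we have $m-L-3\ge\tau m/2$ and $L-2\tau m\ge m'$.

For each $t<L$, keep the sample $X_{t+1}$ with probability
$$
w_t=\min\left(1,\ (1-\tau)\frac{\bG(X_{t+1})}{q_t(X_{t+1})}\right),
$$
independently given $(\bG,X)$. Let $\xi\in\{0,1\}^L$ record which samples are kept. The new
distribution will be the law of the first $m'$ kept samples, conditioned on a likely event.

\medskip\noindent\emph{The alternative side.}
We compare $\xi$ with independent coin flips. The map $y\mapsto\min(1,y)$ is $1$-Lipschitz, so
$$
|w_t-(1-\tau)|\le2\big|\sqrt{w_t}-\sqrt{1-\tau}\big|\le2\Big|\sqrt{\bG(X_{t+1})/q_t(X_{t+1})}-1\Big| .
$$
Hence $\E[(w_t-(1-\tau))^2\mid\cF_t]\le4h_t^2$. Bounding relative entropy by $\chi^2$-divergence, we get
$$
\E\,\KL(\Ber(w_t)\|\Ber(1-\tau))\le\frac{4\,\E h_t^2}{\tau(1-\tau)}\le\frac{8\delta_t}{\tau}.
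$$
We now apply the chain rule, and use convexity to remove the conditioning on $\bG$. This gives
\begin{equation}\label{eq:alt}
\KL\big(\Law(X,\xi)\,\|\,M_1\otimes\Ber(1-\tau)^L\big)\le b+8a/\tau .
\end{equation}

\medskip\noindent\emph{The null side.}
Let $\theta=c_1\tau^5$, where $c_1$ is a small absolute constant. Let $\widetilde\bG$ be the
distribution that outputs a blank symbol $\bot$ with probability $\tau$ and a sample from $\bG$
otherwise. Define $Z=(Z_1,\dots,Z_L)$ and numbers $e_t$ as follows.
\begin{itemize}
\item If $h_t^2\le\theta$, let $Z_{t+1}$ be $X_{t+1}$ if that sample is kept and $\bot$ if not. Let
$e_t=\int((1-\tau)\bG-q_t)_+$.
\item If $h_t^2>\theta$, let $Z_{t+1}$ be a fresh draw from $\widetilde\bG$, and let $e_t=0$.
\end{itemize}
Lemma~\ref{lem:stability}(b) gives $e_t=O((\theta h_t^2+\Delta_t^2)/\tau^4)$. By
Lemma~\ref{lem:reveal}(a) and (b),
\begin{equation}\label{eq:missing}
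\sum_{t<L}\E e_t=O\left(\frac{\theta a}{\tau^4}+\frac{a}{\tau^5m}\right)\le\frac{\tau a}{16},
\end{equation}
provided that we first choose $c_1$ small and then $C_1$ large.

The variables $Z_1,\dots,Z_t$ are determined by $\cF_t$ and independent randomness. So given $\cF_t$
and these variables, $X_{t+1}$ still has law $q_t$. When $h_t^2\le\theta$, the conditional law of
$Z_{t+1}$ therefore has density $\min(q_t,(1-\tau)\bG)$ on $\R^d$. In both cases it has density at
most $(1-\tau)\bG$ on $\R^d$ and mass $\tau+e_t\le1$ at $\bot$. Its relative entropy to
$\widetilde\bG$ is thus at most $(\tau+e_t)\log(1+e_t/\tau)\le e_t/\tau$. The chain rule, convexity
and \eqref{eq:missing} give
\begin{equation}\label{eq:null}
\KL\big(\Law(Z)\,\|\,\E\,\widetilde\bG^L\big)\le a/16 .
\end{equation}

\medskip\noindent\emph{Extracting the new samples.}
Let $\cE$ be the event that $h_t^2\le\theta$ for all $t<L$ and that $Z$ has at most $2\tau m$ blanks.
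The number of blanks equals $\tau L+\sum_te_t$ plus a sum of martingale differences, whose variance is
at most $m$. We apply Lemma~\ref{lem:reveal}(c) to the $h_t$, Markov's inequality to $\sum_te_t$, and
Chebyshev's inequality to the martingale, the last two at threshold $\tau m/2$. For large $C_1$, this
gives
$$
\Pr[\cE^c]\le\frac{a}{\theta\tau m}+\frac{a}{8m}+\frac{4}{\tau^2m}\le\zeta .
$$
On $\cE$, the nonblank entries of $Z$ are exactly the kept samples, and there are at least $m'$ of
them. Let $Q'$ be the law of the first $m'$ of them, conditioned on $\cE$.

Under each of the reference measures in \eqref{eq:alt} and \eqref{eq:null}, the retained positions are
chosen independently of the sample values. Given that at least $m'$ are retained, the first $m'$
therefore have a law $M_1'\in\Mix_{m'}(\cR)$ in the first case and a law $M_0'\in\Mix_{m'}(\cP)$ in the
second. We apply Fact~\ref{fact:condition} with $Y=(X,\xi)$ and with $Y=Z$. Since $a\ge12$ and
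$\zeta\le1/2$, we obtain
$$
\KL(Q'\|M_1')\le\frac{b+8a/\tau+\log2}{1-\zeta}\le\frac{b+9a/\tau}{1-\zeta},
\qquad
\KL(Q'\|M_0')\le\frac a8+2\log2\le\frac a4 . \qedhere
$$
\end{proof}

Iterating the lemma brings the relative entropy to the null down to a constant.

\begin{lemma}\label{lem:iterate}
Suppose that $(m,K,K)$ is feasible, where $K\ge1$ and $m/K$ exceeds a large absolute constant. Then
$(m',12,O(K))$ is feasible for some $m'\ge m/2$.
\end{lemma}
\begin{proof}
Start from $(m_0,a_0,b_0)=(m,K,K)$. As long as $a_j=4^{-j}K$ is at least $12$, apply
Lemma~\ref{lem:thin} with $\tau_j=2^{-j/6}/80$. Since $\sum_j4\tau_j<1/2$, we always have $m_j\ge m/2$.
Therefore
$$
\zeta_j=\frac{C_1a_j}{\tau_j^6m_j}=O(2^{-j}K/m)\le2^{-j-2}.
$$
So every application is valid, and $\prod_j(1-\zeta_j)\ge1/2$. The final value of $b$ is at most
$2(K+9\sum_ja_j/\tau_j)$, which is $O(K)$.
\end{proof}

We now combine the two sides to obtain a clean test with very small error.

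\begin{proposition}\label{prop:boost}
There is an absolute constant $C_2$ with the following property. Suppose that $n\ge1$ clean samples
suffice to distinguish $\cP$ from $\cR^\eta$, where $0<\eta<1$. If $K\ge1$ and
$m\ge C_2(n\sqrt K+K/\eta^2)$, then some test on $m$ clean samples distinguishes $\cP$ from $\cR$ with
error at most $e^{-K}$.
\end{proposition}
\begin{proof}
At the cost of a constant factor, we may assume that $n\ge3$ and $\eta\le1/11$. Let $\chi$ be the
given $n$-sample tester, and suppose that the desired test does not exist. By
Fact~\ref{fact:minimax}, there are $M_0\in\Mix_m(\cP)$ and $M_1\in\Mix_m(\cR)$ with
$\int\min(M_0,M_1)\ge e^{-K-1}$. The distribution proportional to $\min(M_0,M_1)$ has likelihood ratio
at most $e^{K+1}$ with respect to each of them. So $(m,K+1,K+1)$ is feasible. By
Lemma~\ref{lem:iterate}, so is $(m',12,O(K))$ for some $m'\ge m/2$. Let $Q$ be a reduced witness, and
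let $Q_n$ be the law of its first $n$ samples.

Lift $Q$ to its null mixture. By convexity and Lemma~\ref{lem:reveal}(a),
$$
\KL(Q_n\|\E\,\bG^n)\le\delta_0+\dots+\delta_{n-1}\le12n/m' .
$$
Since $\bG\in\cP$, it follows that $\E_{Q_n}[\chi]\ge2/3-\sqrt{24n/m}$. On the other hand,
Proposition~\ref{prop:definetti} gives
$$
\E_{Q_n}[\chi]\le\frac13+O\left(\frac{n\sqrt K}{m}+\frac{K}{\eta^2m}\right).
$$
These bounds contradict each other when $C_2$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=\eps\log(1/\eps)$. Given an $n$-sample clean tester, we build a robust tester that uses
$N'=\lfloor C(\alpha n^2+n+1/\eta^2)\rfloor$ samples. Put $s=\lfloor\eps N'\rfloor$,
$m=N'-2s\ge N'/2$, and $K=4\alpha N'+3$. Since $\alpha\le c\eta^2$,
$$
n\sqrt K+K/\eta^2\le2n\sqrt{\alpha N'}+2n+4cN'+3/\eta^2 .
$$
This is at most $m/C_2$ if $c$ is small and $C$ is large. Take the $m$-sample test from
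Proposition~\ref{prop:boost}, average it over orderings of the samples, and round it at $1/2$. The
result is a symmetric deterministic test $\chi$ with error at most $2e^{-K}$.

The robust tester accepts if and only if some set of $N'-s$ of its samples has all of its $m$-element
subsets accepted by $\chi$. We have $\binom{N'}{m}\le(e/(2\eps))^{2\eps N'}\le e^{4\alpha N'}$. So with
probability at least $1-2e^{-3}>9/10$, the test $\chi$ is correct on every $m$-element subset of the
samples before corruption. Assume that this happens. If the Gaussian lies in $\cP$, then any $N'-s$
uncorrupted samples cause acceptance. If it lies in $\cR$, then every set of $N'-s$ samples contains
$m$ uncorrupted ones, which $\chi$ rejects.

This proves the theorem for strong contamination. By Markov's inequality, Huber contamination of rate
$\eps$ is a strong contamination of rate $10\eps$ except with probability $1/10$. The Huber case
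follows after adjusting $c$ and $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forest}}

Write $x_i\in\R$ for the center of the $i$-th star and $y_i\in\R^p$ for its leaves. A member of
$\mathcal{M}_{k,p}$ is given by vectors $v_1,\dots,v_k\in\R^p$ of norm less than one, where $-v_i$
lists the entries of $\Sigma^{-1}$ on the edges of the $i$-th star. The stars are independent, and
completing the square shows that
\begin{equation}\label{eq:star}
x_i\sim\normal\big(0,(1-\|v_i\|^2)^{-1}\big),\qquad y_i\mid x_i\sim\normal(x_iv_i,I_p).
\end{equation}
The edge weights thus inflate the variances of the $k$ centers. A clean tester can detect this, but an
adversary can hide it.

\begin{proof}[Proof of part (a)]
If $\|\Sigma^{-1}-I\|_F<\gamma/2$, then $\|\Sigma\|_2\le2$, and so $\|\Sigma-I\|_F<\gamma$. Hence every
alternative satisfies $\sum_i\|v_i\|^2=\frac12\|\Sigma^{-1}-I\|_F^2\ge\gamma^2/8$.

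Reject if the average of $\sum_i(x_i^2-1)$ over $n$ samples exceeds $\gamma^2/16$. Under the null, this
average has mean zero and variance $2k/n$. Under an alternative, it stochastically dominates the same
statistic for independent centers of variances $1+\|v_i\|^2\le2$. The latter has mean at least
$\gamma^2/8$ and variance at most $8k/n$. By Chebyshev's inequality, $n=O(k/\gamma^4)$ suffices.
\end{proof}

\begin{proof}[Proof of part (b)]
Choose $u=(u_1,\dots,u_k)$ with the $u_i$ independent and uniform in $\{\pm p^{-1/2}\}^p$. Let
$P_u\in\mathcal{M}_{k,p}$ have $v_i=u_i/\sqrt{k+1}$. Each center has variance $1+1/k$, and its vector
of covariances with its leaves has norm at least $t:=1/\sqrt k$. So $\|\Sigma-I\|_F^2\ge2$.

Let $G_0$ be the Gaussian with independent coordinates, variance $1+1/k$ at the centers and variance
$1$ at the leaves. Rescale the centers so that $G_0$ becomes standard. By \eqref{eq:star}, $P_u$ then
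becomes $\normal(0,I+A_u)$, where $A_u$ is block diagonal with blocks
$$
\begin{pmatrix}0&t\,u_i^T\\ t\,u_i&t^2u_iu_i^T\end{pmatrix}.
$$
Let $w=\eps/2$ and $\kappa=(1-w)/w\in[1,2/\eps]$. Then $\kappa^2t^2\le1/10$ and
$\|\kappa A_u\|_2\le2\kappa t<1$. As in~\cite{DK21}, we add a second Gaussian that cancels the
perturbation. Let $D_u$ be the distribution that, in the rescaled coordinates, equals
$$
(1-w)\,\normal(0,I+A_u)+w\,\normal(0,I-\kappa A_u).
$$

We first reduce to distinguishing $G_0$ from a random $D_u$. In the original coordinates,
$\KL(G_0\|\varphi)\le1/(4k)$, where $\varphi=\normal(0,I)$. By Pinsker's inequality,
$\delta:=\dtv(G_0,\varphi)\le\eps/2$. Let $B=(\varphi-G_0)_+/\delta$, a distribution that does not
depend on $u$. Pointwise,
$$
\frac{G_0+\delta B}{1+\delta}\ge(1-\eps)\varphi
\qquad\text{and}\qquad
\frac{D_u+\delta B}{1+\delta}\ge(1-\eps)P_u .
$$
So the two left-hand sides are Huber $\eps$-contaminations of the null and of $P_u$. They are obtained
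from $G_0$ and $D_u$ by the same randomized map. It therefore suffices to show that
$\dtv(\E_uD_u^N,G_0^N)<1/3$ when $N\le c_\eps kp$, for some $c_\eps>0$.

We work in the rescaled coordinates and use a Gaussian integral computed in~\cite{DK21}. For
symmetric matrices $A,A'$ of spectral norm less than one,
$$
\int\frac{\normal(0,I+A)\,\normal(0,I+A')}{\normal(0,I)}=\det(I-AA')^{-1/2}.
$$
Let $u'$ be an independent copy of $u$, and let $\rho_i=\langle u_i,u_i'\rangle$. The $i$-th block of
$A_uA_{u'}$ has the same nonzero eigenvalues as the square of
$$
\begin{pmatrix}0&t\\ t&t^2\end{pmatrix}\begin{pmatrix}1&0\\0&\rho_i\end{pmatrix}.
$$
That square has trace $2t^2\rho_i+t^4\rho_i^2$ and determinant $t^4\rho_i^2$. Put
$\bar\rho=k^{-1}\sum_i\rho_i$ and $W=k^{-2}\sum_i\rho_i^2$, both of which are at most one in absolute
value. For $\lambda\in\{1,-\kappa,\kappa^2\}$ we have $|\lambda|t^2\le1/10$, and so
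\begin{align*}
\det(I-\lambda A_uA_{u'})^{-1/2}
&=\prod_{i=1}^k\big(1-2\lambda t^2\rho_i+(\lambda^2-\lambda)t^4\rho_i^2\big)^{-1/2}\\
&=\exp\big(\lambda\bar\rho+O(\lambda^2W)\big)
=1+\lambda\bar\rho+O_\eps(\bar\rho^2+W).
\end{align*}
When we expand $\int D_uD_{u'}/G_0$ over the mixture components, the coefficient of $\bar\rho$ is
$((1-w)-w\kappa)^2=0$. Hence $\int D_uD_{u'}/G_0\le\exp(C_\eps(\bar\rho^2+W))$.

An average $Y$ of $r$ independent uniform signs satisfies $\E e^{zY^2}\le(1-2z/r)^{-1/2}$ for
$0\le z<r/2$. Here $\bar\rho$ is an average of $kp$ signs, and the $\rho_i$ are independent averages of
$p$ signs. Let $\beta=4C_\eps N/(kp)$, and assume that $\beta\le1/10$. By Cauchy--Schwarz,
$$
\int\frac{(\E_uD_u^N)^2}{G_0^N}
=\E_{u,u'}\left(\int\frac{D_uD_{u'}}{G_0}\right)^N
\le(1-\beta)^{-1/4}(1-\beta/k)^{-k/4}\le(1-\beta)^{-1/2}<1.1 .
$$
Therefore $\dtv(\E_uD_u^N,G_0^N)\le\frac12\sqrt{0.1}<1/3$. Since $kp\ge d/2$, the theorem follows.
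\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is information-theoretic. Its robust tester comes from a minimax theorem and
need not be efficient. The theorem is tight for small constant $\eps$ and $\eta$, which is the regime
of~\cite{DK21}, but we do not claim that its dependence on $\eps$ is optimal. For testing whether the
mean is zero, the sample complexity under strong contamination is $n+\eps^2n^2$ up to logarithmic
factors~\cite{Nar22,CHLLN23}. Our bound for general properties has $\eps\log(1/\eps)$ in place of
$\eps^2$.
\end{remark}

\end{document}
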